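# Filtering with Sampled Observations in a Manifold: When a Fixed Sampling Step Determines the Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

A diffusion in a compact manifold is driven by a hidden irreducible Markov chain with $n$ states, and is recorded only at the multiples of a fixed step $\delta$. Its coefficients are smooth and elliptic, and otherwise unknown. This paper gives conditions under which the law of the samples determines the whole continuous time model, among all models with at most $n$ states. The jump rates of the chain, and the drift and noise in each state, are then identified up to relabelling and an explicit ambiguity caused by continuous symmetries. If different states have different noise metrics on a dense set, this holds for every $\delta$. If the noise is common to all states, it is assumed that no two drifts differ by a Killing field plus a gradient. The conclusion then holds for every $\delta$ when the metric is Zoll, as for round spheres and $SO(3)$. For other metrics it holds for all but countably many $\delta$, under one further nondegeneracy condition. Reversibility is never assumed. Two worked examples, with a switching angular velocity, concern observations in $SO(3)$ and $S^2$.

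## 1. INTRODUCTION

Said and Manton [1] studied continuous time filtering problems whose observation process lies in a manifold. Their particle filter reads the observations at the times $k\delta$, and they proved its convergence as the number of particles grows and then $\delta\downarrow0$. It takes three objects as known: the generator of the signal, the sensor vector fields, and the Riemannian metric defined by the noise. In practice $\delta$ is fixed by the instrument, and these objects have to be learned from the same samples. The question addressed here is whether the samples determine them.

There are three classical obstacles. A diffusion need not be determined by its transition law at one time [2]. A Markov chain need not be determined by its skeleton [3]. Different hidden chains may produce the same output [4, 5]. In a sampled filtering problem all three occur together. Moreover, the signal may jump any number of times between two samples, and there is no formula for the resulting likelihood.

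This paper treats irreducible finite state signals and smooth elliptic observations in a compact connected manifold. Its main result is Theorem 1 of Section 4. In each of the following situations, the law of the samples determines a model with $n$ states among all models with at most $n$ states.

- Any two states have different noise metrics on a dense set. The manifold and the step $\delta$ are arbitrary.
- The noise is common to all states, as in [1], no two sensors differ by a Killing field plus a gradient, and the metric is Zoll (all geodesics are closed, with the same length). The step $\delta$ is again arbitrary.
- The noise is common and the sensors are separated in the same way, but the metric is arbitrary. One further condition on the sensors is imposed, and countably many values of $\delta$ are excluded.

Apart from the labels, the only ambiguity is the effect which makes a filmed wheel seem to turn at the wrong speed. It is described exactly, and it disappears when the model has no continuous symmetry. The jump rates are identified even when it is present. For a common noise, Proposition 4 shows that the metric is identified with no condition on the sensors, the geodesics or the step.

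The closest results on diffusions sampled at a fixed step concern fully observed reversible processes, whose generator is the self-adjoint logarithm of the transition operator. See Hansen and Scheinkman [6], Gobet, Hoffmann and Reiß [7], and, in several dimensions, Nickl [8] and Alberti et al. [9]. The nonparametric theory of hidden Markov models [10, 11] uses conditional independence of the observations given the sampled chain, which fails here. The results of [12] allow dependence, but concern Gaussian transitions in discrete time. For switching diffusions, [13] computes sampled filters for a known model, and [14] studies parametric information as the step tends to zero. A signal dependent noise reveals the signal under continuous observation, but not at a fixed step [15].

The proof begins with the realisation argument of Blackwell, Koopmans and Gilbert [4, 5]. This argument needs a rank hypothesis, and leaves an unknown change of basis in the hidden variable, which here varies from point to point. The main task is to prove the rank hypothesis and to remove the change of basis. Both steps follow from the high frequency behaviour of subspaces invariant under the single transition operator, which is studied in Section 3. Three known tools enter there. They are Keldysh's eigenvalue asymptotics [16], the averaging method of Weinstein and Colin de Verdière [17, 18] (used for non-self-adjoint problems by Hitrik [19]), and the nonresonance condition of Kalman, Ho and Narendra [20].

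The sensors in the two examples of [1] are Killing fields, so Theorem 1 does not cover them. Section 5 treats these examples separately, with the standard metrics. It considers an angular velocity which switches between pairwise nonparallel values, none making a whole number of turns per step. These values turn out to be identified however far they exceed the Nyquist limit. For a constant angular velocity this is false.

## 2. SAMPLED FILTERING PROBLEM

Let $\mathcal M$ be a compact connected $C^\infty$ manifold without boundary, of dimension $d$. A *model* with $n$ states consists of an irreducible rate matrix $Q$ on $S=\{1,\dots,n\}$, smooth Riemannian metrics $g_i$ and smooth vector fields $H_i$ for $i\in S$, and a probability $\nu$ on $S\times\mathcal M$. The signal $x$ and the observation $Y$ form the Markov process with initial law $\nu$ and generator

$$L=\operatorname{diag}\big(\tfrac12\Delta_i+H_i\big)+Q. \tag{1}$$

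Here $\Delta_i$ is the Laplacian of $g_i$, and functions on $S\times\mathcal M$ are written as columns of $n$ functions on $\mathcal M$. The observation equation of [1] is

$$dY_t=H(x_t,Y_t)\,dt+\Sigma_r(Y_t)\circ dB^r_t .$$

In the smooth elliptic case it gives a model in which all the $g_i$ are equal, and $H_i-H(i,\cdot)$ does not depend on $i$.

Fix $\delta>0$ and put $P=e^{\delta L}$. Adjoints and densities refer to a fixed smooth positive measure, taken to be the volume of $g_1$. By ellipticity and irreducibility, $(x_\delta,Y_\delta)$ has a smooth density $\rho=(\rho_i)$ whose components are strictly positive. Objects belonging to a second model carry a prime.

Two models are *indistinguishable* if they give the same law to $(Y_{k\delta};k\ge0)$. They are *aliases* if $n=n'$ and, after relabelling the states, $\nu=\nu'$ and

$$L=L_0+K,\qquad L'=L_0+K',\qquad \exp(\delta K)=\exp(\delta K'). \tag{2}$$

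Here $L_0$ has the form (1), and $K,K'$ are vector fields which act on each component and commute with $L_0$. The symbol $\exp$ denotes the flow.

In (2), necessarily $Q=Q'$, $g_i=g_i'$, and $K,K'$ are Killing fields of every $g_i$. Since $e^{tL}u=(e^{tL_0}u)\circ\exp(tK)$, aliases have $P=P'$ and are indistinguishable. If no nonzero vector field commutes with $L$, then (2) gives $K=0$ and then $K'=0$, so that $L=L'$.

On $T^*\mathcal M$, define

$$a_i(y,\xi)=\tfrac12|\xi|^2_{g_i},\qquad \omega_i(y,\xi)=\xi(H_i(y)).$$

When all the $g_i$ equal one metric $g$, let $\gamma_s$ be the geodesic flow on the unit cotangent bundle $S^*\mathcal M$, and let $\mathcal X$ be its generator. A *first integral* is a smooth function killed by $\mathcal X$. A vector field $K$ is Killing if and only if $\xi(K)$ is a first integral.

The following conditions will be used.

- (**A**) For $i\ne j$, the set where $g_i(y)\neq g_j(y)$ is dense.
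- (**B**) All the $g_i$ equal $g$. For $i\ne j$, the field $H_i-H_j$ is not the sum of a Killing field and a gradient.

Condition (**B**) will be combined with either of the following.

- (**B1**) The metric $g$ is Zoll.
- (**B2**) The step is *nonresonant*: no two distinct eigenvalues of $L$ differ by a multiple of $2\pi\mathrm i/\delta$. Also, for $i\ne j$, the equation $\mathcal X\theta+(\omega_i-\omega_j)\theta=0$ has no nonzero smooth solution which is linear in $\xi$.

When $d\ge2$, the Hodge decomposition shows that the fields excluded in (**B**) form a closed subspace of infinite codimension. Condition (**B1**) holds for round spheres, for the standard projective spaces, and for $SO(3)$ with a biinvariant metric. Since the spectrum of $L$ is countable, only countably many steps are resonant.

The second part of (**B2**) is automatic if the geodesic flow has a dense orbit, for instance in negative curvature. Indeed, a solution keeps its sign along orbits and is odd in $\xi$.

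It also holds if each $H_i-H_j$ has a nonzero $L^2$ projection on the Killing fields. In that case $\omega_i-\omega_j$ is not orthogonal to the first integrals. By Birkhoff's theorem, its two-sided time average is nonzero on a set of positive measure, and a bounded solution $\theta$ must vanish there. By linearity, $\theta$ vanishes on all fibres above a set of positive measure. From any point, the geodesics meeting this set have a positive measure of initial directions, so $\theta=0$. Thus, on a compact homogeneous Riemannian manifold with $d\geq2$, such as a Stiefel or Grassmann manifold, the conditions on the sensors hold on an open dense set.

One elementary fact will be needed repeatedly. Suppose that $H$ is a vector field, $\kappa$ is a first integral, and $f\not\equiv0$ is a smooth real function on $\mathcal M$ with

$$\mathcal Xf+(\xi(H)-\kappa)f=0. \tag{3}$$

Then $f$ has no zeros, because any two points are joined by a geodesic. Dividing by $f$ shows that $H+\nabla\log|f|$ is Killing.

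## 3. THE TRANSITION OPERATOR AT HIGH FREQUENCY

This section turns identities between the powers of a transition operator into geometric identities. In 3.2 these involve the metrics. In 3.3 and 3.4 they involve the sensors.

### 3.1. Null pairs

Consider operators, with any finite number of components, of the form

$$\mathcal L=\operatorname{diag}\big(\tfrac12\Delta_i+H_i\big)+Z, \tag{4}$$

where $Z$ is bounded on complex $L^2$. This class is stable under adjoints and direct sums. Each $\mathcal L$ generates a compact analytic semigroup. Write $\mathcal P=e^{\delta\mathcal L}$. Two standard facts will be used.

First, the Riesz projection of $\mathcal P$ at an eigenvalue $z\neq0$ is the sum of the Riesz projections of $\mathcal L$ at the solutions of $e^{\delta\lambda}=z$. By Runge's theorem, it is a norm limit of polynomials in $\mathcal P$.

The second fact is *backward uniqueness*. Let $Z$ be a smooth matrix function, and let $\mu$ be a vector measure with $\mu(\mathcal Pu)=0$ for all smooth $u$. Then $\mu=0$. Indeed, $\mu(e^{t\mathcal L}u)$ is analytic in $t>0$ and vanishes for $t\ge\delta$, so one may let $t\downarrow0$. Applied to $\mathcal L^*$, this shows that $\mathcal P$ is injective.

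A *null pair* for $\mathcal L$ consists of two matrices $U,V$ of classical pseudodifferential operators of order zero such that

$$V\mathcal P^kU=0,\qquad k=0,1,2,\dots \tag{5}$$

Their principal symbols are denoted $\mathrm u,\mathrm v$. By the first fact, $V\Gamma U=0$ for every Riesz projection $\Gamma$ of $\mathcal P$ at finitely many nonzero eigenvalues.

Null pairs arise from intertwining relations. Let $L,L'$ have the form (1), and let $D$ be a differential operator of order at most $p$ with $PD=DP'$. For large $c$, put $X=D(c-L')^{-p/2}$. By Seeley's theorem [21], $X$ is a classical operator of order zero. Its symbol has entries $\sigma_{ij}(a'_j)^{-p/2}$, where $\sigma$ is the symbol of order $p$ of $D$. Since $PX=XP'$,

$$U=\begin{pmatrix}X\\ \mathrm{Id}\end{pmatrix},\qquad V=(\mathrm{Id},\,-X) \tag{6}$$

is a null pair for $L\oplus L'$.

### 3.2. Separation by the metrics

**PROPOSITION 1.** *Let $U,V$ be a null pair for (4), and let $\varphi\in C_c^\infty(0,\infty)$. Then, for $\xi\ne0$,*

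$$\mathrm v\,\operatorname{diag}(\varphi(a_i))\,\mathrm u=0. \tag{7}$$

*In particular, the symbol of a differential operator $D$ with $PD=DP'$ satisfies*

$$(a_i-a_j')\,\sigma_{ij}=0. \tag{8}$$

PROOF Let $A$ be the diagonal self-adjoint operator with quadratic form $\sum_i\int(\frac12|du_i|_{g_i}^2+|u_i|^2)$. Then $-\mathcal L=A+F$, where $F$ is a first order operator plus a bounded one. Let $S_r$ be the spectral projection of $A$ on $[0,r]$, and let $N(r)$ be its rank. Weyl's law gives $N(r)\sim c\,r^{d/2}$ with $c>0$.

Keldysh's theorem [16, §8] states the following, for a positive self-adjoint $A$ with such a counting function and for $FA^{-1}$ compact. Every sector around the positive axis contains all but finitely many eigenvalues of $A+F$. The number of eigenvalues of modulus at most $r$, counted with algebraic multiplicity, is asymptotic to $N(r)$.

Let $E_r$ be the sum of the generalised eigenspaces of $A+F$ with $\operatorname{Re}\lambda\le r$, and let $\Pi_r$ be the orthogonal projection on $E_r$. Write $N=N(r)$. Keldysh's theorem and an integration by parts give

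$$\dim E_r=N+o(N),\qquad \sum_{\operatorname{Re}\lambda\le r}\operatorname{Re}\lambda=\operatorname{Tr}(AS_r)+o(rN).$$

The sum equals $\operatorname{Re}\operatorname{Tr}((A+F)\Pi_r)$. Also, $|\langle Fu,u\rangle|\le\epsilon\langle Au,u\rangle+C_\epsilon\|u\|^2$ for every $\epsilon>0$. Therefore

$$\operatorname{Tr}\big((A-r)(\Pi_r-S_r)\big)=o(rN).$$

Let $e_k$ be an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_k$. The last estimate reads

$$\sum_k|\alpha_k-r|\;\big|\,\|\Pi_re_k\|^2-1_{\{\alpha_k\le r\}}\big|=o(rN).$$

For large $r$, at most $C\epsilon N$ indices satisfy $|\alpha_k-r|\le\epsilon r$, with $C$ independent of $\epsilon<1$. Separating these indices from the others gives, in Hilbert-Schmidt norm,

$$\|\Pi_r-S_r\|_2^2=\sum_k\big|\,\|\Pi_re_k\|^2-1_{\{\alpha_k\le r\}}\big|=o(N). \tag{9}$$

The same holds for the space $\tilde E_r$ and the projection $\tilde\Pi_r$ defined from $\mathcal L^*$.

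Now let $\mathcal R$ be the closed span of the ranges of the $\mathcal P^kU$, and let $\Pi$ be the orthogonal projection on $\mathcal R$. The Riesz projection $\Gamma$ with range $E_r$ is a limit of polynomials in $\mathcal P$. Hence $\Gamma$ preserves $\mathcal R$, while $\Gamma^*$, whose range is $\tilde E_r$, preserves $\mathcal R^\perp$. Computing the trace of $\Gamma$ in the decomposition $\mathcal R\oplus\mathcal R^\perp$ shows that

$$W=(E_r\cap\mathcal R)\oplus(\tilde E_r\cap\mathcal R^\perp)$$

has the same dimension as $E_r$. By (9), its orthogonal projection satisfies

$$\operatorname{Tr}\Pi_W(1-S_r)\le\operatorname{Tr}\Pi_r(1-S_r)+\operatorname{Tr}\tilde\Pi_r(1-S_r)=o(N).$$

Consequently,

$$\|\Pi_W-S_r\|_2^2=N-\dim W+2\operatorname{Tr}\Pi_W(1-S_r)=o(N).$$

By construction $\Pi_W$ commutes with $\Pi$, so $\|[S_r,\Pi]\|_2^2=o(N)$. Since $\Pi U=U$ and $V\Pi=0$,

$$\|VS_rU\|_2=\|V[S_r,\Pi]U\|_2=o(r^{d/4}).$$

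The formula $\varphi(h^2A)=-\int\varphi'(t)S_{t/h^2}\,dt$ now gives $h^d\|V\varphi(h^2A)U\|_2^2\to0$ as $h\downarrow0$.

On the other hand, $V\varphi(h^2A)U$ is a semiclassical pseudodifferential operator. Its principal symbol is the left hand side of (7), which has compact support away from $\xi=0$. For such an operator, $(2\pi h)^d$ times the squared Hilbert-Schmidt norm tends to the squared $L^2$ norm of the symbol [22, Chapter 14]. This proves (7). Applying it to (6) gives (8). ∎

### 3.3. Transport for a Zoll metric

When all the metrics are equal, (7) says nothing about the sensors. For a Zoll metric, gaps in the spectrum give access to the next order. Let $\bar\omega_i$ be the mean of $\omega_i$ over the closed orbits of $\gamma_s$. It is a first integral. For $\zeta\in S^*\mathcal M$, put

$$\Theta_s(\zeta)=\operatorname{diag}\exp\Big(-\int_0^s(\omega_i-\bar\omega_i)(\gamma_t\zeta)\,dt\Big). \tag{10}$$

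**PROPOSITION 2.** *Assume $d\ge2$, and that all the metrics in (4) equal one Zoll metric. Every null pair satisfies, for all $\zeta$ and $s$,*

$$\mathrm v(\gamma_s\zeta)\,\Theta_s(\zeta)\,\mathrm u(\zeta)=0. \tag{11}$$

*In particular, if $L,L'$ have this metric in every state, the symbol of a differential operator $D$ with $PD=DP'$ satisfies*

$$\mathcal X\sigma_{ij}+(\omega_i-\omega'_j-\bar\omega_i+\bar\omega'_j)\,\sigma_{ij}=0. \tag{12}$$

PROOF Rescaling time, assume that the geodesics have length $2\pi$. By [18, Theorem 1.1], there are a real constant $\beta$ and a self-adjoint classical operator $\Lambda$ of order one, with integer spectrum, such that $\sqrt{-\Delta}-\Lambda-\beta$ has order $-1$. Let $J_\ell$ be the projection on $\ker(\Lambda-\ell)$. Put $A=\frac12(\Lambda+\beta)^2$ and $\alpha_\ell=\frac12(\ell+\beta)^2$.

If $X$ is a classical operator with symbol $\mathrm x$, Egorov's theorem states that $e^{\mathrm is\Lambda}Xe^{-\mathrm is\Lambda}$ is a smooth family of classical operators with symbols $\mathrm x\circ\gamma_s$. The family is $2\pi$-periodic. Its $k$th Fourier coefficient $X^{(k)}$ has as symbol the $k$th Fourier coefficient $\mathrm x^{(k)}$ of $\mathrm x\circ\gamma_s$, and

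$$X^{(k)}J_\ell=J_{\ell+k}XJ_\ell. \tag{13}$$

The function $\psi_i=(2\pi)^{-1}\int_0^{2\pi}s\,\omega_i\circ\gamma_s\,ds$ solves $\mathcal X\psi_i=\omega_i-\bar\omega_i$. Choose an invertible operator $G$ of order zero with symbol $\operatorname{diag}(e^{\psi_i})$. For instance, take $G=C^*C+e^{\Delta}$, where $C$ has symbol $\operatorname{diag}(e^{\psi_i/2})$. Up to a bounded operator, $G\mathcal LG^{-1}+A$ is of order one, with symbol

$$\mathrm i|\xi|\operatorname{diag}(\omega_i-\mathcal X\psi_i)=\mathrm i|\xi|\operatorname{diag}(\bar\omega_i).$$

Here functions on $S^*\mathcal M$ are extended with degree zero. This symbol is skew-Hermitian and invariant under the flow. Taking the skew-adjoint part, and then the zeroth Fourier coefficient, therefore changes the first order operator only by a bounded one. Thus

$$G\mathcal LG^{-1}=-A+\bar F+Z_1,$$

where $Z_1$ is bounded, and $\bar F$ is skew-adjoint, of order one, and commutes with $\Lambda$.

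The operator $-A+\bar F$ is normal. For large $\ell$, its spectrum on the range of $J_\ell$ lies in $-\alpha_\ell+\mathrm i[-c\ell,c\ell]$. Surround this segment by the rectangle with sides

$$\operatorname{Re}z=-\tfrac12(\alpha_\ell+\alpha_{\ell\pm1}),\qquad \operatorname{Im}z=\pm(c+1)\ell.$$

For large $\ell$, this contour has length $O(\ell)$ and lies at distance at least $\ell/3$ from the spectrum. On the contour, adding $Z_1$ changes the resolvent by $O(\ell^{-2})$. The corresponding Riesz projection $\Gamma_\ell$ of $\mathcal L$ therefore satisfies

$$\|G\Gamma_\ell G^{-1}-J_\ell\|=O(1/\ell).$$

The spectrum of $\mathcal L$ lies within $\|Z_1\|$ of that of $-A+\bar F$. So the rectangle contains all the eigenvalues of $\mathcal L$ in its vertical strip, and $\Gamma_\ell$ is the Riesz projection of $\mathcal P$ for an annulus. Hence $V\Gamma_\ell U=0$.

Put $V_1=VG^{-1}$ and $U_1=GU$, so that $\|V_1J_\ell U_1\|\to0$. By (13), for fixed integers $k,k'$,

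$$\|V_1^{(k)}U_1^{(k')}J_{\ell-k'}\|=\|J_{\ell+k}V_1J_\ell U_1J_{\ell-k'}\|\longrightarrow0.$$

The operator $V_1^{(k)}U_1^{(k')}$ shifts the finite dimensional eigenspaces of $\Lambda$ by $k+k'$, and the norms of its blocks tend to zero. It is therefore compact, so its symbol $\mathrm v_1^{(k)}\mathrm u_1^{(k')}$ vanishes. Summing the two Fourier series gives $\mathrm v_1(\gamma_s\zeta)\mathrm u_1(\zeta)=0$, which is (11).

To obtain (12), apply (11) to (6) and differentiate at $s=0$. ∎

### 3.4. Transport at a nonresonant step

**PROPOSITION 3.** *Assume that all the metrics in (4) are equal, that $Z$ is a smooth matrix function, and that $\delta$ is nonresonant for $\mathcal L$. Then every differential operator which commutes with $\mathcal P$ commutes with $\mathcal L$. Moreover, there is $s_0>0$ such that every null pair of multiplication operators satisfies (11) for $0\le s<s_0$, with $\bar\omega_i$ replaced by $0$ in (10).*

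PROOF Let $U,V$ be any null pair, and let $\eta(z)=\langle V(z-\mathcal L)^{-1}Uf,f'\rangle$ with $f,f'\in L^2$. By nonresonance, the Riesz projection $\Gamma$ of $\mathcal L$ at an eigenvalue $\lambda$ is a Riesz projection of $\mathcal P$. On its range, $\mathcal L$ is a polynomial in $\mathcal P$. Hence $V(\mathcal L-\lambda)^k\Gamma U=0$ for all $k\geq0$, and $\eta$ is entire.

The resolvent of $\mathcal L$ belongs to a Schatten class. By Carleman's inequality [23, §XI.9], it is a quotient of entire functions of finite order, so $\eta$ has finite order. Also, $\eta(z)=O(1/|z|)$ on every ray other than the negative axis. The Phragmén-Lindelöf theorem gives $\eta=0$. That is,

$$V(z-\mathcal L)^{-1}U=0. \tag{14}$$

The step is also nonresonant for $\mathcal L\oplus\mathcal L$. Applying (14) to the pair (6) for this operator proves the first claim.

For the second claim, let $w$ solve $\partial_s^2w=2\mathcal Lw$ with initial data $Uf_0,Uf_1$. Its Laplace transform is $(z^2-2\mathcal L)^{-1}U(zf_0+f_1)$, so $Vw(s)=0$ for $s\geq0$.

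Let $\phi$ be the distance from a point slightly behind $\zeta$ on its geodesic. Take $f_0=\chi e^{\mathrm i\phi/h}$ and $f_1=-\mathrm if_0/h$, with $\chi$ supported near the base point of $\zeta$. For a short time, depending only on the injectivity radius, let $b$ solve

$$\partial_sb_i+\nabla\phi\cdot\nabla b_i+\big(\tfrac12\Delta\phi+d\phi(H_i)\big)b_i=0,\qquad b(0)=U\chi.$$

Then $e^{\mathrm i(\phi-s)/h}b$ has the correct initial value. It satisfies the wave equation and the initial velocity condition up to errors $O(h)$ in $H^{-1}$. By the energy estimate, it differs from $w$ by $O(h)$ in $L^2$. Hence $Vb(s)=0$. Along the geodesic, $b(s)$ is a positive multiple of $\Theta_sb(0)$, which gives (11). ∎

## 4. IDENTIFICATION OF THE MODEL

The noise is identified in 4.1. In 4.2, the hidden states are recovered through three lemmas. The main theorem follows in 4.3.

### 4.1. The noise

Let $\mathbf 1$ be the column whose entries all equal one.

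**PROPOSITION 4.** *If two models, with any numbers of states, are indistinguishable, then the sets $\{g_i(y)\}$ and $\{g'_j(y)\}$ coincide at every $y$. In particular, a common noise metric is determined by the law of the samples.*

PROOF For smooth scalar functions $f,f'$,

$$\mathbb E\big[f'(Y_\delta)f(Y_{(k+1)\delta})\big]=\int f'\,\rho^\top P^k(f\mathbf 1).$$

So the column $U=(\mathbf 1,\mathbf 1)$ and the row $V=(\rho^\top,-\rho'^\top)$ form a null pair for $L\oplus L'$. Proposition 1 gives

$$\sum_i\rho_i\,\varphi(a_i)=\sum_j\rho_j'\,\varphi(a_j').$$

At a given $y$, choose $\xi\neq0$ at which any two different forms among the $a_i,a_j'$ take different values. The claim follows because all the weights are positive. ∎

### 4.2. The hidden states

A *word* $w$ is a finite sequence of operations, each of which is a transition or a multiplication by a smooth real scalar function. Let $u_w$ be the result of applying $w$ to $\mathbf 1$, with $P$ as the transition. Let $v_w$ be the result of applying $w$ to $\rho$, with $P^*$ as the transition. Put

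$$R(y)=\operatorname{span}_w u_w(y),\qquad \tilde R(y)=\operatorname{span}_w v_w(y).$$

The model has *full rank* if both spaces equal $\mathbb R^n$ at every point.

It is enough to check this on a dense set. Indeed, suppose $\lambda\perp R(y_0)$. The functional $u\mapsto\lambda^\top Pu(y_0)$ has a smooth density and annihilates every $fu_w$. This density is therefore orthogonal to $R(y)$ at each $y$. If $R$ is full on a dense set, the density vanishes, and backward uniqueness gives $\lambda=0$. The same applies to $\tilde R$.

Since $\dim R$ is lower semicontinuous, it is locally constant on an open dense set $\Omega$. If $y\in\Omega$, any vector orthogonal to $R(y)$ extends to a smooth function $v$ which is orthogonal to $R$ everywhere. Then

$$U=u_w,\qquad V=v^\top \tag{15}$$

is a null pair for every word $w$.

**LEMMA 1.** *Assume (**A**), or (**B**) together with (**B1**) or (**B2**). Then the model has full rank.*

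PROOF Under (**A**), apply Proposition 1 to (15) with $U=\mathbf 1$. This gives $\sum_iv_i\varphi(a_i)=0$. Hence $v(y)=0$ wherever the $g_i(y)$ are distinct, and $R$ is full on a dense set.

Under (**B**), apply Proposition 2 or 3 to (15). In the latter case, set $\bar\omega_i=0$. For every short geodesic from a point $y$ to a point $y'\in\Omega$,

$$\Theta_sR(y)\subset R(y'). \tag{16}$$

If both ends lie in $\Omega$, reversing the geodesic shows that the dimensions agree, so equality holds.

Given any $y_1$, choose a nearby $y_0\in\Omega$ different from $y_1$. Transporting $R(y_0)$ along the geodesics issued from $y_0$ defines a smooth subbundle near $y_1$, which agrees with $R$ on $\Omega$. Thus $R|_\Omega$ extends to a smooth subbundle $\hat R$ over $\mathcal M$. By continuity, $\hat R$ is preserved by the transport (10).

This transport is diagonal. So each Plücker coordinate $p_I$ of $\hat R$ vanishes either everywhere or nowhere. Suppose that two of them are nonzero. By the exchange property of bases, there are two nonzero ones, $p_I$ and $p_J$, with $I\setminus J=\{i\}$ and $J\setminus I=\{j\}$. Their quotient is a smooth function on $\mathcal M$. It satisfies (3) with $H=H_i-H_j$ and $\kappa=\bar\omega_i-\bar\omega_j$, which contradicts (**B**). Hence $\hat R$ is a coordinate subspace. It contains $\mathbf 1$, so it is $\mathbb R^n$.

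The proof for $\tilde R$ is the same, with $L^*$ in place of $L$ and $\rho$ in place of $\mathbf 1$. Under (**B**), the vector fields of $L^*$ are the $-H_i$. ∎

**LEMMA 2.** *Suppose a model with $n$ states has full rank, and is indistinguishable from a model with $n'\le n$ states. Then $n'=n$, and there is a smooth invertible real matrix function $T$ such that*

$$PT=TP',\qquad T\mathbf 1=\mathbf 1,\qquad T^\top\rho=\rho'. \tag{17}$$

PROOF For any words $w,\tilde w$ and any smooth $f$, the integral $\int f\,v_{\tilde w}^\top u_w$ is the expectation of a product of functions of the samples. Hence, at every point,

$$v_{\tilde w}^\top u_w=v_{\tilde w}'^\top u'_w. \tag{18}$$

As a matrix indexed by $(\tilde w,w)$, the left hand side has rank $n$. So $n'=n$, and the second model also has full rank.

Near a given point, choose $n$ words for which the $v_{\tilde w}$ are the columns of an invertible matrix $C$. Let $C'$ be the corresponding matrix for the second model. By (18), $T=(C^\top)^{-1}C'^\top$ satisfies $Tu_w'=u_w$ for every $w$. This property characterises $T$, which is therefore globally defined, smooth and invertible.

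The empty word gives $T\mathbf 1=\mathbf 1$, and (18) gives $T^\top\rho=\rho'$. Finally, $PTu'_w=Pu_w=TP'u_w'$. By a partition of unity, the $u_w'$ span all smooth vector functions. ∎

**LEMMA 3.** *Under the hypotheses of Lemma 1, let $L'$ be any generator (1) with $n$ states. Let $T$ be a smooth invertible real matrix function with $PT=TP'$ and $T\mathbf 1=\mathbf 1$. Then $T$ is a constant permutation matrix. After relabelling so that $T=\mathrm{Id}$, one has $g_i'=g_i$. Under (**B**), each $H_i'-H_i$ is moreover a Killing field.*

PROOF By (8), $T_{ij}(y)\ne0$ implies $g_i(y)=g_j'(y)$. This will give the claim about the metrics.

It suffices to show that, on a dense set, each column of $T$ has at most one nonzero entry. Invertibility and $T\mathbf 1=\mathbf 1$ then make $T$ a permutation matrix there, and continuity makes it constant. Under (**A**), the required property is immediate.

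Under (**B**), all the $g_j'$ equal $g$. The claim is that there are first integrals $\kappa_{ij}$ with

$$\mathcal XT_{ij}+(\omega_i-\omega_j'-\kappa_{ij})T_{ij}=0. \tag{19}$$

Under (**B1**), this is (12).

Under (**B2**), consider the first order operator $D=TL'T^{-1}-L$, and write its symbol as $\mathrm i\theta$. It commutes with $P$, and hence with $L$ by Proposition 3. The second order symbol of $[L,D]$ gives

$$\mathcal X\theta_{ij}+(\omega_i-\omega_j)\theta_{ij}=0.$$

By (**B2**), $\theta$ is diagonal, and its entries are first integrals. The first order symbol of the identity $(L+D)T-TL'=0$ now gives (19), with $\kappa_{ij}=-\theta_{ii}$.

By (3), $T_{ij}\not\equiv0$ implies that $H_i-H_j'$ is a Killing field plus a gradient. Two such entries in one column would contradict (**B**). Finally, when $T=\mathrm{Id}$, (19) states that $\omega_i-\omega_i'$ is a first integral. ∎

### 4.3. Main theorem

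**THEOREM 1.** *Fix $\delta>0$. Suppose a model with $n$ states satisfies (**A**), or (**B**) and (**B1**), or (**B**) and (**B2**). Then an arbitrary model with at most $n$ states is indistinguishable from it if and only if the two are aliases.*

*In particular, the law of the samples determines $Q$ and all the $g_i$, up to relabelling. If no nonzero vector field commutes with $L$, it also determines all the $H_i$.*

PROOF Aliases were seen to be indistinguishable in Section 2. Conversely, Lemmas 1–3 give $n'=n$ and, after relabelling, $P=P'$ and $\rho=\rho'$. Backward uniqueness gives $\nu=\nu'$.

The next step is to prove, for any generator $L'$ of the form (1) with $n$ states, that

$$P'=P\ \Longrightarrow\ L'-L\text{ is one vector field, the same in every state.} \tag{20}$$

By Lemma 3 the metrics agree, so

$$D=L'-L=\operatorname{diag}(K_i)+Q'-Q,\qquad K_i=H_i'-H_i.$$

Both $D$ and $[L,D]$ commute with $P$. Since $Q$ is irreducible and rate matrices have zero row sums, it suffices to show that, for $i\ne j$,

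$$Q'_{ij}=Q_{ij},\qquad Q_{ij}(K_i-K_j)=0. \tag{21}$$

*Assume (**A**).* The second order part of $[L,D]_{ij}$ is $\frac12(Q'_{ij}-Q_{ij})(\Delta_i-\Delta_j)$. By (8), $(Q'_{ij}-Q_{ij})(a_i-a_j)^2=0$. Hence $Q'=Q$.

Now $D=\operatorname{diag}(K_i)$ generates the group $(W_su)_i=u_i\circ\exp(sK_i)$. Differentiating $W_{-s}PW_su$ for smooth $u$ shows that this group commutes with $P$. So $W_sLW_{-s}$, which has the form (4), has transition operator $P$. Apply Proposition 1 to its direct sum with $L$, and to the pair (6) with $X=\mathrm{Id}$. It follows that $\exp(sK_i)$ preserves $g_i$.

Hence $K_i$ commutes with $\Delta_i$, and $[L,D]$ has order at most one. Its $(i,j)$ entry is $Q_{ij}(K_j-K_i)$. By (8),

$$Q_{ij}\,\xi(K_i-K_j)\,(a_i-a_j)=0,$$

and (21) follows from (**A**).

*Assume (**B**).* The $K_i$ are Killing by Lemma 3, so $[L,D]$ has order at most one. Its $(i,j)$ entry has symbol $\mathrm i(c\omega+\kappa)$, where

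$$c=Q'_{ij}-Q_{ij},\qquad\omega=\omega_i-\omega_j,\qquad\kappa=Q_{ij}\,\xi(K_j-K_i).$$

Here $\kappa$ is a first integral, while $\omega$ is not, by (**B**).

Under (**B2**), Proposition 3 gives $[L,D]=0$. Hence $c=0$ and $\kappa=0$.

Under (**B1**), equation (12) gives

$$c\,\mathcal X\omega=-(\omega-\bar\omega)(c\omega+\kappa),$$

with $\bar\omega=\bar\omega_i-\bar\omega_j$. Suppose $c\ne0$. Along each geodesic, $\bar\omega$ and $\kappa$ are constant, so $\omega$ is a periodic solution of an autonomous scalar differential equation. Such a solution is constant. This would make $\omega$ a first integral, so in fact $c=0$, and $(\omega-\bar\omega)\kappa=0$. A nonzero Killing field is nonzero on a dense set. So $\kappa\not\equiv0$ would force $\omega=\bar\omega$, which is again excluded. This proves (21), and with it (20).

It remains to obtain (2). Let $\mathcal G$ be the group of diffeomorphisms $\phi$ for which $C_\phi u=u\circ\phi$ commutes with $P$. For $\phi\in\mathcal G$, the generator $C_\phi LC_\phi^{-1}$ has transition operator $P$. By (20), it differs from $L$ by a vector field. In particular, $\phi$ is an isometry of $g_1$.

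So $\mathcal G$ is a closed subgroup of a compact Lie group. Its Lie algebra $\mathfrak g$ consists of the vector fields which commute with $P$. Thus $L-C_\phi LC_\phi^{-1}$ and $L'-L$ belong to $\mathfrak g$. Using normalised Haar measure, put

$$L_0=\int_{\mathcal G}C_\phi LC_\phi^{-1}\,d\phi,\qquad K=L-L_0,\qquad K'=L'-L_0.$$

Then $K,K'\in\mathfrak g$, and $L_0$ is a generator (1) which commutes with $\mathfrak g$. Therefore

$$e^{\delta L_0}C_{\exp(\delta K)}=P=e^{\delta L_0}C_{\exp(\delta K')}.$$

Since $e^{\delta L_0}$ is injective, $\exp(\delta K)=\exp(\delta K')$. ∎

Some restriction on the second model is unavoidable, since a state can always be split into two identical copies. If both models satisfy the hypotheses of the theorem, no bound on their numbers of states is needed, because the theorem applies to the larger one. Also, aliases have the same $P$ and $\nu$. So the sampled filter is identified even in the presence of symmetry.

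A single infinite sequence of samples is enough to distinguish models. The kernel of $P$ is positive, so the sampled pair $(x,Y)$ is uniformly ergodic. Time averages of functions of consecutive samples therefore converge almost surely to their stationary expectations. Apply Theorem 1 with the stationary initial laws. Under its hypotheses, generators which are not related by relabelling and (2) give mutually singular laws to the samples.

## 5. EXAMPLES: OBSERVATIONS IN $SO(3)$ AND $S^2$

For $h\in\mathbb R^3$, let $\hat h$ be the matrix of $y\mapsto h\times y$. In the examples of [1], the signal is an angular velocity. Suppose that it takes the values $h_1,\dots,h_n$. The sensors are

$$H_i(y)=y\hat h_i\ \text{ in }SO(3),\qquad H_i(y)=\hat h_iy\ \text{ in }S^2. \tag{22}$$

The common metric is taken to be biinvariant in the first case and round in the second.

If $n=1$, the velocities $h$ and $h+2\pi h/(\delta|h|)$ are indistinguishable, by (2). Switching removes this ambiguity.

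**PROPOSITION 5.** *In (22), assume that $n\ge2$, that the $h_i$ are pairwise linearly independent, and that no $\delta|h_i|$ is a multiple of $2\pi$. Let a second model, with at most $n$ states, be indistinguishable from the first. After relabelling, the two have the same metrics, rate matrix and initial law. In $S^2$, they have the same sensors. In $SO(3)$,*

$$H_i'(y)=y\hat h_i+\hat ky$$

*for a single vector $k$ with $e^{\delta\hat k}=\mathrm{Id}$. In particular, $H_i'=H_i$ if the second model has left invariant sensors.*

PROOF The sensors are Killing fields, so $F=\operatorname{diag}(H_i)+Q$ commutes with $\Delta$. Hence $P=e^{\delta\Delta/2}e^{\delta F}$, where the first factor is injective. The second factor describes the motion without noise. Its kernel is a matrix of measures $\mu(y,dz)$, obtained by summing over the sequences of states and integrating over the jump times.

Put $\Phi_i=\exp(\delta H_i)$. These isometries are distinct. Call $y$ *generic* if the $H_i(y)$ are distinct and the $\Phi_i(y)$ are distinct. Generic points form an open dense set.

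Consider a path from a generic $y$ whose first jump, from $i$ to $j$, occurs at time $t$. Keep the later jump times fixed. The endpoint is analytic in $t$, and its derivative is an isometric image of $(H_i-H_j)(\exp(tH_i)y)$. This vanishes only at isolated values of $t$. So paths with jumps contribute no atoms. The only atoms of $\mu(y,\cdot)$ are

$$\mu(y,\{\Phi_i(y)\})=e^{\delta Q_{ii}}E_{ii}, \tag{23}$$

where $E_{ii}$ is the $i$th coordinate projection.

*Full rank.* Both metrics are Zoll, and $\omega_i=\bar\omega_i$. By (16), $R$ equals a fixed subspace on $\Omega$, and is contained in it elsewhere. Let $\lambda$ be orthogonal to this subspace. Then $\lambda^\top P(f\mathbf 1)=0$ for all $f$, so $\lambda^\top\mu(y,\cdot)\mathbf 1=0$. By (23), $\lambda=0$. The same argument applies to $\tilde R$, using $F^*=-\operatorname{diag}(H_i)+Q^\top$ and $\rho$. Lemma 2 now provides $T$.

*The matrix $T$.* By Proposition 4, the second model has the same metric in every state. By (12),

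$$\mathcal XT_{ij}=T_{ij}(\omega_j'-\bar\omega_j').$$

Sum over $j$, and use $T\mathbf 1=\mathbf 1$ and invertibility. This gives $\omega'_j=\bar\omega_j'$. So the $H_j'$ are Killing fields, $T$ is constant, and $\mu T=T\mu'$.

Require also of a generic point that different fields among the $H_j'$ take different values there. Apply the argument for (23) to the first jump which changes the sensor. It shows that row $j$ of $\mu'(y,\cdot)$ has no atom outside $\Phi_j'(y)$.

Since $\mu T=T\mu'$, each of the $n$ points $\Phi_i(y)$ is one of the $\Phi_j'(y)$. So the $H_j'$ are distinct, and (23) holds for the second model too. Comparing atoms, conjugation by $T$ permutes the coordinate projections. With $T\mathbf 1=\mathbf 1$, this makes $T$ a permutation matrix. After relabelling,

$$e^{\delta F}=e^{\delta F'},\qquad\Phi_i=\Phi_i',\qquad Q_{ii}=Q'_{ii},\qquad\nu=\nu'. \tag{24}$$

*The jump rates.* The first order operator $D=[F,F']$ commutes with $e^{\delta F}$. For $i\ne j$, the first order part of $D_{ij}$ is the vector field

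$$\theta=Q_{ij}'(H_i-H_j)-Q_{ij}(H_i'-H_j').$$

Fix a generic $y$, put $z=\Phi_j(y)$, and take a covector $\xi$ at $z$. Choose smooth functions $f_\epsilon$, supported within distance $\epsilon$ of $z$, with $f_\epsilon=O(\epsilon)$, $df_\epsilon=O(1)$ and $df_\epsilon(z)=\xi$. Let $u_\epsilon$ have $j$th component $f_\epsilon$, and all other components zero.

Row $i$ of $\mu(y,\cdot)$ has no atom at $z$. Hence $(e^{\delta F}Du_\epsilon)_i(y)\to0$. To compute $(De^{\delta F}u_\epsilon)_i(y)$, differentiate under the integrals over jump times. The derivatives are uniformly bounded, since the flows are isometries. By dominated convergence, only the path which stays in state $j$ contributes to the limit. This limit is $e^{\delta Q_{jj}}\xi(d\Phi_j\,\theta(y))$. As $\xi$ and the generic point are arbitrary,

$$Q_{ij}'(H_i-H_j)=Q_{ij}(H_i'-H_j'). \tag{25}$$

*Observations in $S^2$.* Here $H_i'(y)=\hat h_i'y$. The rotation $\Phi_i=\Phi_i'$ is not the identity, so it determines its axis. Thus $h_i'=c_ih_i$ for some real $c_i$.

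If $Q_{ij}>0$, linear independence and (25) give $c_i=c_j=Q'_{ij}/Q_{ij}$. If $Q_{ij}=0$, then (25) gives $Q'_{ij}=0$. By irreducibility, all the $c_i$ equal one number $c$, and $Q'=cQ$. Since $Q_{ii}'=Q_{ii}\ne0$, it follows that $c=1$.

*Observations in $SO(3)$.* Every Killing field has the form $H_i'(y)=y\hat h_i'+\hat k_iy$. By (24),

$$e^{\delta\hat k_i}\,y\,e^{\delta\hat h_i'}=y\,e^{\delta\hat h_i}$$

for all $y$. The centre of $SO(3)$ is trivial, so $e^{\delta\hat k_i}=\mathrm{Id}$ and $e^{\delta\hat h_i'}=e^{\delta\hat h_i}$.

Equation (25) splits into a right invariant part and a left invariant part. The first, with irreducibility, shows that the $k_i$ are all equal. The second gives $h'_i=h_i$ and $Q'=Q$, exactly as in $S^2$. ∎

## 6. CONCLUSION

Under the conditions of Theorem 1 or Proposition 5, the ingredients of a continuous time filter can be identified, up to symmetry, without letting the sampling step tend to zero. The hidden states are separated by the way the transition operator acts on rapidly oscillating functions. Different noises separate them at leading order. With a common noise, they are separated at the next order, by the integrals of the sensors along geodesics.

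Several questions remain open. For a common noise metric which is not Zoll, only the metric has been identified at every step. It is not known whether resonant steps really have to be excluded, nor whether (**B**) can be weakened. The signal has been assumed to have finitely many states. Finally, the results concern identifiability, and give no rate of estimation.
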